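# How Many Estimates Must Get Worse? Limits of Combining Unbiased and Possibly Biased Estimators in Many Problems at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Combining an unbiased estimator of a scalar with a possibly biased one cannot help at every level of bias. Across $d$ such problems, Stein shrinkage does improve the total mean-squared error (MSE), but it can make half of the individual estimates worse. We determine how much can be gained if, whatever the biases, at most $k$ estimates may have larger MSE than their unbiased counterparts.

In the Gaussian model, three critical sizes of $k$ appear. A non-vanishing gain requires, and is possible with, $k$ of order $\sqrt d$ when the biases are zero, $k=d^{1-O(1/\log\log d)}$ when they fill an interval, however short, and $k$ of order $d$ when their distribution has full support. In the middle case we find the exact limit. For biases filling $[-a,a]$ and $k=d^{1-s/\log\log d}$, the optimal risk converges to that of the best scalar estimator with bias threshold $a\cosh s$.

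More generally, we characterize the optimal risk for every bounded bias distribution, up to polylogarithmic factors in $k$, and construct one estimator that attains it for all of them. At every bias vector, this estimator improves the total MSE and harms at most $k$ components.

## 1 Introduction

We study the estimation of $d$ real quantities, each of which comes with an unbiased estimator and a second estimator of unknown bias. Two examples from causal inference illustrate the setting.

**Example 1 (Subgroup effects).** A randomized trial gives a noisy estimate of the treatment effect in each of $d$ subgroups. An observational study gives more precise estimates, which may be confounded. A patient is affected by the accuracy in one subgroup only.

**Example 2 (Many experiments with surrogates).** A platform runs $d$ experiments. Each effect can be estimated from the primary outcome, or more precisely from a surrogate that may be invalid. Each experiment belongs to a different team, which needs its own answer to be accurate.

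For $d=1$, Oberst et al. (2022) describe a combined estimator by its *performance curve*, the relative MSE as a function of the bias. Admissibility forces every curve that dips below one to rise above one elsewhere, and they call the crossing point the *bias threshold*. For larger $d$, shrinkage improves the **total** MSE at every bias vector (Green and Strawderman, 1991; Rosenman et al., 2020). Oberst et al. point out in a footnote that this guarantee covers no **individual** component.

These facts leave open whether an analyst can obtain the rewards of combination while sparing almost everyone the risks. Any component that benefits at one bias vector must be harmed at another, but the components need not be harmed at the same time. We therefore call an estimator *$k$-safe* if, at every bias vector, at most $k$ components have larger MSE than under the unbiased estimator. We ask for the smallest average MSE of a $k$-safe estimator.

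We first give a closed-form $k$-safe estimator that improves the total MSE (Theorem 1). At zero bias it recovers nearly the whole benefit of pooling once $k\gg\sqrt d$, and no estimator can do so with smaller $k$.

Our main results cover general biases. The optimal risk is governed by the bias values at which $k$ components could lie without being detected, and one estimator adapts to this set for every bounded bias distribution (Theorem 2). Computing the set gives exact limits (Theorem 3). They show that the $\sqrt d$ guarantee does not survive even small biases. **Any estimator that reduces the average MSE by a fixed percentage whenever all biases are small must, at some bias vector, increase the MSE of $d^{1-O(1/\log\log d)}$ components by a fixed percentage.** The order of the exponent is sharp (Corollary 1).

## 2 Statistical Framework

### 2.1 Setup: Many Pairs of Biased and Unbiased Estimators

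For $i=1,\dots,d$, we observe independent bivariate normal pairs $(\hat\theta_{u,i},\hat\theta_{b,i})$ with $E\hat\theta_{u,i}=\theta_i$. The variances $\sigma_{u,i}^2,\sigma_{b,i}^2$ and covariances $\sigma_{bu,i}$ are known. Let $\tau_i^2=\operatorname{Var}(\hat\theta_{b,i}-\hat\theta_{u,i})>0$ and $\omega_i=(\sigma_{u,i}^2-\sigma_{bu,i})/\tau_i$. We assume $\omega_i\ne0$, since otherwise pooling has no benefit. The standardized differences satisfy

$$X_i=(\hat\theta_{b,i}-\hat\theta_{u,i})/\tau_i=\mu_i+Z_i,\qquad Z\sim N(0,I_d),$$

where $\mu\in\mathbb R^d$ is the unknown vector of standardized biases.

Following Oberst et al., we consider equivariant methods: adding a vector to both inputs adds it to the output. These are exactly the estimators

$$\hat\theta_i=\hat\theta_{u,i}+\omega_i\{X_i-\hat\mu_i(X)\},$$

with $\hat\mu:\mathbb R^d\to\mathbb R^d$ an arbitrary measurable function. The choice $\hat\mu=X$ gives the unbiased estimator, and $\hat\mu=0$ gives the minimum-variance pooled estimator. In general,

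$$\operatorname{MSE}(\hat\theta_i)=\sigma_{u,i}^2+\omega_i^2\{R_i(\mu)-1\},\qquad R_i(\mu):=E(\hat\mu_i-\mu_i)^2. \tag{1}$$

We therefore work with $\hat\mu$, and write $\bar R=d^{-1}\sum_iR_i$. By total MSE we mean $\sum_i\omega_i^{-2}\operatorname{MSE}(\hat\theta_i)$, which is proportional to the ordinary total when the pairs share a covariance matrix. It improves on the unbiased estimator exactly when $\bar R<1$.

### 2.2 Counting Harmed Components

**Definition 1.** Component $i$ is *harmed* at $\mu$ if $R_i(\mu)>1$. An estimator is *$k$-safe* if at most $k$ components are harmed at every $\mu\in\mathbb R^d$. For a probability distribution $G$ on $\mathbb R$, let

$$r(\hat\mu,G)=E_{\mu\sim G^{\otimes d}}\,\bar R(\mu),\qquad V_d(k,G)=\inf_{\hat\mu\ k\text{-safe}}r(\hat\mu,G).$$

Safety is required at every fixed bias vector. The distribution $G$ only specifies where we measure the reward. For the point mass $G=\delta_0$, we recover the best-case performance studied by Oberst et al.

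Scalar admissibility gives $V_d(0,G)=1$, while $V_d(d,G)$ is the Bayes risk of $G$. Improving the total MSE does not by itself keep the count small: the James–Stein estimator harms at least $d/2$ components at some bias vectors (Appendix A.1).

### 2.3 Performance Curves as a Benchmark

For a scalar rule $f$, let $\rho_f(t)=E\{f(t+Z_1)-t\}^2$. By (1), this is its performance curve up to an affine change of scale. For $A\subseteq\mathbb R$, define

$$F(G,A)=\inf\Big\{\int\rho_f\,dG:\ \rho_f\le1\text{ on }A\Big\},\qquad F_t(G)=F(G,[-t,t]).$$

Thus $F_t(G)$ is the best average performance of a scalar estimator whose bias threshold is at least $t$. If $G$ has compact support, then $F_t(G)$ is continuous in $t$, is less than one, and increases to $F_\infty(G):=1$ (Lemma 1).

### 2.4 Comparison to Previous Approaches

**Scalar trade-offs.** Hodges and Lehmann (1952) and Bickel (1983) optimize performance subject to a bound on the worst case. De Chaisemartin and D'Haultfœuille (2020) and Armstrong, Kline and Sun (2023) study related criteria for combined estimators. Our $F$ is a restricted Bayes problem of this type, with the restriction imposed only on $A$.

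**Componentwise risk.** Rao and Shinozaki (1978) compute which components gain and lose under Stein-type estimators, and De Luca and Magnus (2021) study their full MSE matrix. Efron and Morris (1972) limit the *size* of the harm to any component. Koenker and Gu (2026) develop nonparametric empirical Bayes rules with a related aim. To our knowledge, the optimal trade-off between risk and the *number* of harmed components has not been studied. This constraint is not convex, so one cannot reduce to permutation-equivariant estimators by averaging. Our lower bounds make no such reduction.

**Tools.** Without a safety constraint, Jiang and Zhang (2009) attain the Bayes benchmark adaptively. We use a standard likelihood argument for Gaussian mixtures (Ghosal and van der Vaart, 2001; Jiang and Zhang, 2009) and the idea of optimizing over a confidence set of priors (Ignatiadis and Wager, 2022). Our hidden sets are related to the Hellinger modulus of Donoho and Liu (1991). We evaluate them by moment matching and unbiased estimation of polynomials, as in Cai and Low (2011) and Wu and Yang (2020).

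## 3 Methods for Combining Estimators

### 3.1 A simple estimator

For $5\le k<d$, put $b=\max(k,2\sqrt d)$ and

$$\hat\mu^{(k)}=(1-w)X,\qquad w=\frac{k-4}{b+(\|X\|^2-d)_+}. \tag{2}$$

This places weight $w$ on the pooled estimator and $1-w$ on the unbiased one.

**Theorem 1 (Finite-sample safety).** *For every $\mu$ and $i$, with $0/0=0$, the estimator (2) satisfies*

$$R_i(\mu)-1\le-E[w]\Big(1-\frac{k\mu_i^2}{\|\mu\|^2}\Big). \tag{3}$$

*It is $k$-safe, has $\bar R(\mu)<1$ for all $\mu$, and satisfies $\bar R(0)\le1-(k-4)/(b+\sqrt{d/2})$.*

All proofs are in Appendix A. As an illustration, take $d=10{,}000$ and $k=500$. The estimator never harms more than 5% of the components, and at zero bias it obtains more than 86% of the benefit of pooling.

### 3.2 An adaptive estimator

Let $\varphi$ be the standard normal density, and write

$$p_G(x)=\int\varphi(x-t)\,dG(t),\qquad H^2(G,G')=\int(\sqrt{p_G}-\sqrt{p_{G'}})^2.$$

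Set $T=\lceil4\log d\rceil$, and let $\mathcal P$ be the set of distributions on $[-T,T]$. Partition $[-T,T]$ into $2T^6$ intervals of length $T^{-5}$, called *cells*.

**Definition 2.** The *hidden set* $A(G;\zeta,\varepsilon)$ is the union of the cells $I$ for which some $G'\in\mathcal P$ has $H(G,G')\le\zeta$ and $G'(I)\ge\varepsilon$. The *oracle risk* is

$$O_d(k,G)=F\big(G,\ A(G;d^{-1/2},k/d)\big).$$

Informally, a bias value is hidden if $k$ components could lie near it while the data still look as though they came from $G$. The oracle uses the best scalar rule that does no harm at any hidden value.

Our estimator imitates this oracle. It uses a finite set $\mathcal N\subset\mathcal P$, given in Lemma 2, and the values $\zeta_*^2=T^5/d$ and $\varepsilon_*=kT^{-12}/d$.

1. For each $Q\in\mathcal N$, put $A_Q=A(Q;\zeta_*,\varepsilon_*)$. Fix a rule $f_Q$ with values in $[-T,T]$ such that $\rho_{f_Q}\le1$ on $A_Q$ and $\int\rho_{f_Q}dQ\le F(Q,A_Q)+1/T$.
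2. Split the indices uniformly at random into halves of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $Q_i$ maximize $\prod_jp_Q(X_j)$ over $Q\in\mathcal N$, where $j$ ranges over the half not containing $i$. Break ties in a fixed order.
3. Let $\Gamma_i=\{\max_{j\ne i}|X_j|\le T/2\}$ and $\mathcal E_i=\Gamma_i\cap\{|X_i|\le2T\}$. Set $\tilde\mu_i=f_{Q_i}(X_i)$ on $\mathcal E_i$, and $\tilde\mu_i=X_i$ otherwise.
4. Average over the split and mix in the simple estimator:

$$\hat\mu^*=\Big(1-\frac1T\Big)E[\tilde\mu\mid X]+\frac1T\,\hat\mu^{(\lfloor k/4\rfloor)}.$$

The first three steps occasionally misjudge the hidden set, which could harm many components very slightly. The strict improvement in (3) pays for these errors and makes safety exact.

## 4 Theoretical Bounds on Performance

### 4.1 The optimal risk for a general bias distribution

We first show that every safe estimator must protect the hidden values.

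**Proposition 1 (Lower bound).** *Let $G$ be any distribution, $B\ge1$, $A\subseteq[-B,B]$, $\varepsilon>0$ and $h,\zeta,\gamma\ge0$. Suppose each $t\in A$ lies in an interval $I\subseteq[-B,B]$ of length at most $h$, possibly a point, for which some distribution $G'$ has $G'(I)\ge\varepsilon$ and $H(G,G')\le\zeta$. If, at every $\mu$, at most $k$ components of $\hat\mu$ have $R_i(\mu)>1+\gamma$, then*

$$r(\hat\mu,G)\ge F(G|_{[-B,B]},A)-16B^4\Big(\gamma+h+\frac{k}{\varepsilon d}+\sqrt d\,\zeta\Big).$$

*Here the restriction of $G$ is not renormalized.*

The adaptive estimator shows that protecting the hidden values is also sufficient.

**Theorem 2 (Optimal risk and adaptation).** *There are absolute constants $C,d_0$ such that the following hold for $d\ge d_0$ and $T^{18}\le k\le d$.*

*(a) The estimator $\hat\mu^*$ is $k$-safe and has $\bar R(\mu)<1$ for every $\mu\in\mathbb R^d$.*

*(b) For every $G$ supported on $[-\log d,\log d]$,*

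$$O_d(kT^{15},G)-\frac CT\ \le\ V_d(k,G)\ \le\ r(\hat\mu^*,G)\ \le\ O_d(kT^{-18},G)+\frac CT.$$

*The first inequality holds for every real $k>0$.*

*(c) For every fixed $\mu\in[-\log d,\log d]^d$ with empirical distribution $G_\mu$, the risk of $\hat\mu^*$ satisfies $\bar R(\mu)\le O_d(kT^{-18},G_\mu)+C/T$.*

In particular, $r(\hat\mu^*,G)\le V_d(kT^{-33},G)+2C/T$. The estimator $\hat\mu^*$ does not know $G$. Yet it asymptotically matches every competitor that is tailored to $G$ and harms a polylogarithmic factor fewer components.

### 4.2 Exact limits

Write $\ell=\log d/\log\log d$, so that $d^{1-s/\log\log d}=de^{-s\ell}$.

**Theorem 3 (Critical numbers of harmed components).** *Fix $G$, and let $d\to\infty$ with $k=k_d\in\{0,\dots,d\}$.*

*(a) **Biases filling an interval.** Suppose $G$ is supported on $[-a,a]$ and is bounded below there by a positive multiple of Lebesgue measure. If $k=o(d)$ and $\log(d/k)/\ell\to s\in[0,\infty]$, then*

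$$V_d(k,G)\longrightarrow F_{a\cosh s}(G).$$

*For $s<\infty$, the limit is less than one and is attained by $\hat\mu^*$.*

*(b) **Zero bias.** $V_d(k,\delta_0)\to0$ if and only if $k/\sqrt d\to\infty$, and $V_d(k,\delta_0)\to1$ if and only if $k/\sqrt d\to0$. In the latter case $V_d(k,G)\to1$ for every $G$.*

*(c) **Full support.** If $G$ has support $\mathbb R$, then $V_d(k,G)\to1$ if and only if $k=o(d)$.*

*(d) **A fixed harmed fraction.** If $G$ has compact support and $k/d\to\alpha>0$, then*

$$V_d(k,G)\longrightarrow\inf\Big\{\sum_j\lambda_j\int\rho_{f_j}\,dG:\ \sum_j\lambda_j\,G(\rho_{f_j}>1)<\alpha\Big\},$$

*where the infimum is over finite families of scalar rules $f_j$ and probability weights $\lambda_j$.*

The hyperbolic cosine in (a) has a short explanation. From $d$ observations, one can learn about $\ell$ moments of the bias distribution. A polynomial of degree $\ell$ that is bounded by one on $[-a,a]$ can reach about $e^{s\ell}$ at $a\cosh s$, and no more. Hence a fraction $e^{-s\ell}$ of the components can be concealed out to $a\cosh s$, by slightly rearranging the remaining biases. A safe estimator must behave like a scalar rule with that bias threshold.

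The same argument gives a statement about fixed bias vectors, in which the harm is bounded away from zero.

**Corollary 1 (Cost of a gain under small biases).** *Fix $a>0$.*

*(a) For every $\eta>0$ there are $s,\gamma>0$ such that the following holds for all large $d$. If an estimator has $\bar R\le1-\eta$ throughout $[-a,a]^d$, then at some $\mu$ more than $d^{1-s/\log\log d}$ components have $R_i(\mu)>1+\gamma$.*

*(b) For every $s>0$ and $k=\lfloor d^{1-s/\log\log d}\rfloor$, the estimator $\hat\mu^*$ satisfies*

$$\sup_{\mu\in[-a,a]^d}\bar R(\mu)\le1-\frac1{1+a^2\cosh^2s}+o(1).$$

## 5 Discussion

With many estimation problems, combination can reduce the average MSE by a constant factor while harming only a vanishing fraction of the estimates. How quickly that fraction can vanish depends on where the gain is sought. It can be of order $d^{-1/2}$ for a gain at zero bias, but it must decay more slowly than every power of $d$ for a gain throughout a fixed range of small biases. The bias threshold, introduced as a diagnostic for one estimate, gives the exact limit in the latter case.

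Our results assume independent Gaussian pairs with known covariances. Theorem 1 is explicit and applies at ordinary values of $d$. The role of $\hat\mu^*$ is to establish what is attainable: its powers of $T$ are not optimized, its guarantees require very large $d$, and we do not address its computation. A practical estimator with the same adaptivity remains to be found.

## Appendix A: Proofs

Throughout, $C$ denotes a constant that may change between occurrences. It is absolute except in Lemma 4.

### A.1 Proof of Minor Claims

**Equation (1).** Since $\operatorname{Cov}(\hat\theta_{u,i},X_i)=-\omega_i$, the variable $\hat\theta_{u,i}-\theta_i+\omega_iZ_i$ is independent of $X$. It has mean zero and variance $\sigma_{u,i}^2-\omega_i^2$. Subtracting $\omega_i(\hat\mu_i-\mu_i)$ from it gives $\hat\theta_i-\theta_i$, and (1) follows.

**The James–Stein estimator.** Let $d\ge3$, $S=\|X\|^2$ and $\hat\mu=\{1-(d-2)/S\}X$. Stein's (1981) identity gives

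$$R_i-1=(d-2)\,E\big[(d+2)X_i^2/S^2-2/S\big].$$

Let $m=\lceil d/2\rceil$ coordinates of $\mu$ equal $t$, and let the rest be zero. For each of these $m$ coordinates, $t^2(R_i-1)\to(d-2)(d+2-2m)/m^2>0$ as $t\to\infty$.

**Lemma 1 (Scalar rules).** *Let $B\ge1$.*

*(a) Clipping $f$ to $[-B,B]$ does not increase $\rho_f$ on $[-B,B]$. If $|f|\le B$, then $\rho_f\le4B^2$ and $|\rho_f'|\le8B^2$ there.*

*(b) Let $G$ be a measure of mass at most one on $[-B,B]$. If $\rho_f\le1+\xi$ on $A\subseteq[-B,B]$, with $\xi\ge0$, then $F(G,A)\le\int\rho_f\,dG+2B^2\xi$.*

*(c) If $\rho_f\le1$ on $[-t,t]$, then $\rho_f(u)\ge1-18(t-|u|)^{-1/2}$ for $|u|<t$.*

*(d) For a compactly supported distribution $G$, the function $F_t(G)$ is nondecreasing and continuous in $t$, and tends to one. If $[-t,t]$ contains the support, then $F_t(G)\le t^2/(1+t^2)$.*

*Proof.* (a) The first two claims are immediate. For the derivative, use

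$$\rho_f'(t)=-2E[f(t+Z_1)-t]+E[\{f(t+Z_1)-t\}^2Z_1].$$

(b) The rule $f_0(x)=B^2x/(1+B^2)$ has risk at most $B^2/(1+B^2)\le1-1/(2B^2)$ on $[-B,B]$. Put $\lambda=2B^2\xi$. If $\lambda\ge1$, the claim follows from $F\le1$. Otherwise, by convexity, $(1-\lambda)f+\lambda f_0$ has risk at most one on $A$, and integrated risk at most $\int\rho_f\,dG+\lambda$.

(c) We quantify the argument of Hodges and Lehmann (1951). Let $\beta(u)=Ef(u+Z_1)-u$, which is smooth on $(-t,t)$. The Cramér–Rao inequality gives $\rho_f\ge\beta^2+(1+\beta')^2$, so $\beta'\le-\beta^2/2$. Thus $\beta$ is nonincreasing, and $(1/\beta)'\ge1/2$ wherever $\beta\ne0$. Integrating to the left when $\beta(u)>0$, and to the right when $\beta(u)<0$, gives $|\beta(u)|\le2/(t-|u|)$. Also,

$$|\beta''(u)|=\big|E[\{f(u+Z_1)-u\}(Z_1^2-1)]\big|\le\sqrt2.$$

Put $D=t-|u|$. We may assume $D\ge2$. Taylor's formula with step $h=D^{-1/2}$ gives $|\beta'(u)|\le8/(Dh)+h/\sqrt2\le9/\sqrt D$. Now use $\rho_f\ge1-2|\beta'|$.

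(d) If $[-B,B]$ contains the support and $t<t'\le B$, then (a) and (b) give $0\le F_{t'}(G)-F_t(G)\le16B^4(t'-t)$. The limit follows from (c). The last bound follows from the rule $x\mapsto t^2x/(1+t^2)$. ∎

### A.2 Proofs of Main Results

#### Proof of Theorem 1

Write $S=\|X\|^2$ and $u(s)=1/\{b+(s-d)_+\}$, so that $w=(k-4)u(S)$. Since $0\le-u'\le u^2$ almost everywhere, Stein's identity gives

$$R_i-1\le(k-4)\big\{kE[X_i^2u(S)^2]-2Eu(S)\big\}. \tag{4}$$

Let $S_j$ be $S$ plus an independent $\chi^2_j$ variable. For bounded $v$, we have the classical identity

$$E[X_i^2v(S)]=Ev(S_2)+\mu_i^2Ev(S_4), \tag{5}$$

which can be checked by Laplace transforms.

Take $v=u^2$. For $s\ge S$ we have $|v'(s)|\le2u(S)^2/b$, so $E[v(S)-v(S_2)]\le(4/b)Eu(S)^2$. Summing (5) over $i$ and using $4d/b\le b$, we obtain

$$\|\mu\|^2Ev(S_4)=E[(S-d)v(S)]+d\,E[v(S)-v(S_2)]\le E[\{(S-d)_++b\}u(S)^2]=Eu(S).$$

Also $Ev(S_2)\le Eu(S)^2\le Eu(S)/k$. Substituting these two bounds in (5) and then in (4) proves (3).

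A harmed component must have $\mu_i^2>\|\mu\|^2/k$, and there are fewer than $k$ such components. Averaging (3) gives $\bar R\le1-(1-k/d)E[w]<1$. At $\mu=0$, (3) gives $\bar R\le1-E[w]$. The final claim follows from Jensen's inequality and $E(S-d)_+=\tfrac12E|S-d|\le\sqrt{d/2}$. ∎

#### Proof of Proposition 1

Let $\hat\mu_i^c$ be $\hat\mu_i$ clipped to $[-B,B]$. When $|\mu_i|\le B$, its risk is at most $\min(R_i(\mu),4B^2)$. For a distribution $Q$ and $|u|\le B$, define

$$\psi_Q(u)=\frac1d\sum_iE(\hat\mu_i^c-u)^2,$$

where, in the $i$th term, $X_i\sim N(u,1)$ and the other coordinates are independent draws from $p_Q$. Define the scalar rule

$$f(x)=\frac1d\sum_iE\,\hat\mu_i^c(X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_d),$$

with the random coordinates drawn independently from $p_G$. Jensen's inequality gives $\rho_f\le\psi_G$, and hence $\int_{[-B,B]}\rho_f\,dG\le r(\hat\mu,G)$.

Fix $t\in A$, with its interval $I$ and distribution $G'$. At each $\mu$, at most $k$ components have risk above $1+\gamma$. Averaging over $\mu\sim G'^{\otimes d}$ gives

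$$\int_I\psi_{G'}\,dG'\le(1+\gamma)G'(I)+4B^2k/d.$$

So some $u\in I$ has $\psi_{G'}(u)\le1+\gamma+4B^2k/(\varepsilon d)$.

The total variation distance between $p_G^{\otimes(d-1)}$ and $p_{G'}^{\otimes(d-1)}$ is at most $\sqrt d\,\zeta$. Therefore $\psi_G(u)\le\psi_{G'}(u)+4B^2\sqrt d\,\zeta$. By Lemma 1(a),

$$\rho_f(t)\le1+8B^2\{\gamma+h+k/(\varepsilon d)+\sqrt d\,\zeta\}.$$

This holds for every $t\in A$, so Lemma 1(b) completes the proof. ∎

#### Proof of Theorem 2

We use two lemmas, proved in Appendix A.3.

**Lemma 2 (Estimating the mixture).** *For large $d$, there is a finite $\mathcal N\subset\mathcal P$ with the following property. Suppose that either $\mu\in[-T,T]^d$ is fixed and $G=G_\mu$, or $\mu\sim G^{\otimes d}$ with $G\in\mathcal P$. Then, including the randomness of the split,*

$$P\{\max_iH(Q_i,G)>\zeta_*\}\le e^{-T^2/4}.$$

**Lemma 3 (Stability).** *If $G,Q\in\mathcal P$ and $|f|\le T$, then $|\int\rho_f\,d(Q-G)|\le CT^2\sqrt{H(Q,G)}$.*

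We also use a scaling property. Squared Hellinger distance is convex, so replacing $G'$ by $(1-\lambda)G+\lambda G'$ shows that, for $G\in\mathcal P$ and $0<\lambda\le1$,

$$A(G;\zeta,\varepsilon)\subseteq A(G;\sqrt\lambda\,\zeta,\lambda\varepsilon). \tag{6}$$

**Step 1: Lower bound.** By (6) with $\lambda=T^{-10}$,

$$A(G;d^{-1/2},kT^{15}/d)\subseteq A(G;T^{-5}d^{-1/2},kT^5/d).$$

Proposition 1, with $B=T$, $h=T^{-5}$ and $\gamma=0$, gives $V_d(k,G)\ge O_d(kT^{15},G)-48/T$.

**Step 2: Approximate safety of $\tilde\mu$.** Fix $\mu\in\mathbb R^d$. Put $M=\|\mu\|_\infty$ and

$$D_i=E(\tilde\mu_i-\mu_i)^2-1=E\big[1_{\mathcal E_i}\big(\{f_{Q_i}(X_i)-\mu_i\}^2-Z_i^2\big)\big].$$

We claim that there is a set $U$ of at most $2kT^{-6}$ indices, empty if $M>3T$, such that

$$D_i\le16T^2\quad(i\in U),\qquad D_i\le\frac{d^{-2}}{1+M^2}\quad(i\notin U). \tag{7}$$

In checking this, recall that $e^{-cT^2}$ decays faster than every power of $d$, for each $c>0$.

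*Case $M\le T$.* The pair $(\Gamma_i,Q_i)$ is independent of $X_i$, so

$$D_i\le E\big[1_{\Gamma_i}\{\rho_{f_{Q_i}}(\mu_i)-1\}\big]+E[Z_i^2;|Z_i|>T]. \tag{8}$$

Let $U$ consist of the indices whose cell has $G_\mu$-mass below $\varepsilon_*$. Then $|U|\le2T^6d\varepsilon_*=2kT^{-6}$, and $D_i\le4T^2$ for all $i$.

Suppose $i\notin U$ and $H(Q_i,G_\mu)\le\zeta_*$. Taking $G'=G_\mu$ in Definition 2 shows that $\mu_i\in A_{Q_i}$, so $\rho_{f_{Q_i}}(\mu_i)\le1$. By Lemma 2, the right side of (8) is then at most $4T^2e^{-T^2/4}+E[Z_i^2;|Z_i|>T]$ for every $i\notin U$. This proves (7).

*Case $T<M\le3T$.* Choose $j$ with $|\mu_j|=M$, and take $U=\{j\}$. We always have $D_i\le(T+M)^2P(\mathcal E_i)$. For $i\ne j$, the event $\mathcal E_i$ forces $|Z_j|\ge T/2$, so $P(\mathcal E_i)\le2e^{-T^2/8}$. This proves (7).

*Case $M>3T$.* With the same $j$, every $\mathcal E_i$ forces $|Z_j|\ge M/3$. Thus $D_i\le8M^2e^{-M^2/18}$ for all $i$. Since $d^2\le e^{M/6}$, (7) holds with $U$ empty.

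**Step 3: Exact safety and domination.** Let $k'=\lfloor k/4\rfloor$, and let $w$ be the weight of $\hat\mu^{(k')}$. Jensen's inequality gives

$$E[w]\ge\frac{k'-4}{2d+E\|X\|^2}\ge\frac{k}{15d(1+M^2)}.$$

By convexity and (3), the risks of $\hat\mu^*$ satisfy

$$R_i-1\le\Big(1-\frac1T\Big)D_i-\frac{E[w]}T\Big(1-\frac{k'\mu_i^2}{\|\mu\|^2}\Big). \tag{9}$$

At most $2k'\le k/2$ indices have $k'\mu_i^2>\|\mu\|^2/2$. For every other index outside $U$, (7) and (9) give

$$R_i-1\le\frac1{1+M^2}\Big(\frac1{d^2}-\frac k{30Td}\Big)<0.$$

Hence at most $|U|+k/2\le k$ components are harmed. Summing (9) gives

$$\sum_i(R_i-1)\le\frac{32k}{T^4}1_{\{M\le3T\}}+\frac1{1+M^2}\Big(\frac1d-\frac k{20T}\Big).$$

When $M\le3T$, we have $1+M^2\le10T^2$. The right side is therefore negative for every $M$ once $d$ is large. This proves (a).

**Step 4: Upper bounds.** We treat (b) and (c) together, taking $G=G_\mu$ in (c). Now $M\le T/4$, so $P(\Gamma_i^c)\le2de^{-T^2/32}$. By (8), convexity and Theorem 1, the average risk of $\hat\mu^*$ is at most

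$$E\Big[\frac1d\sum_i\rho_{f_{Q_i}}(\mu_i)\Big]+\frac2T.$$

Consider one half $J$ of the split. Let $G_J$ be the empirical distribution of its biases, and let $Q$ be the estimate from the other half. At each point, the distribution function of $G_J$ is unbiased for that of $G$ and has variance at most $1/(4|J|)$. This holds for both independent sampling and sampling without replacement. Integration by parts and Lemma 1(a) therefore give

$$E\sup_{|f|\le T}\Big|\int\rho_f\,d(G_J-G)\Big|\le\frac{8T^3}{\sqrt{|J|}}\le\frac1T.$$

It remains to bound $\int\rho_{f_Q}dG$. Suppose $H(Q,G)\le\zeta_*$. The triangle inequality and (6), with $\lambda=1/(4T^5)$, give

$$A_Q\subseteq A(G;2\zeta_*,\varepsilon_*)\subseteq A(G;d^{-1/2},kT^{-18}/d).$$

By clipping, the infima defining $F(Q,A_Q)$ and $F(G,A_Q)$ may be restricted to $|f|\le T$. Since $CT^2\sqrt{\zeta_*}\le1/T$, two applications of Lemma 3 give

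$$\int\rho_{f_Q}dG\le F(Q,A_Q)+\frac2T\le F(G,A_Q)+\frac3T\le O_d(kT^{-18},G)+\frac3T.$$

The event $H(Q,G)>\zeta_*$ contributes at most $4T^2e^{-T^2/4}$. This proves (b) and (c). ∎

#### Proof of Theorem 3

The next lemma locates the hidden set for biases in an interval. Its proof is in Appendix A.3.

**Lemma 4 (Hidden mass outside an interval).** *Fix $a,c,g>0$ and $\eta\in(0,1)$. For all large $d$, uniformly over distributions $G$ on $[-a,a]$, the following hold.*

*(a) Suppose $G$ is at least $c$ times Lebesgue measure on $[-a,a]$. For each $t$ with $a<|t|\le a\cosh g$, some distribution $G'$ has*

$$G'(\{t\})\ge e^{-(1+\eta)g\ell},\qquad H^2(G,G')\le d^{-1-\eta/4}.$$

*(b) Every $G'\in\mathcal P$ with $H^2(G,G')\le1/d$ satisfies*

$$G'\{t:|t|\ge a\cosh g\}\le e^{-(1-\eta)g\ell}.$$

**Part (a), lower bound.** Choose a finite $g\in(0,s)$, or $g=0$ if $s=0$. We apply Proposition 1 with $A=[-a\cosh g,a\cosh g]$, $B=\max(1,a\cosh g)$ and a fixed $h\in(0,a)$.

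For $|t|\le a$, take $G'=G$ and an interval in $[-a,a]$ of length $h$. Its mass is bounded away from zero, whereas $k/d\to0$. For the other $t\in A$, use Lemma 4(a) with $(1+\eta)g<s$. With $\varepsilon$ the smaller of the two mass bounds, both $k/(\varepsilon d)$ and $\sqrt d\,\zeta$ tend to zero. Hence every estimator satisfying the hypothesis of Proposition 1 has

$$r(\hat\mu,G)\ge F_{a\cosh g}(G)-16B^4(\gamma+h)-o(1), \tag{10}$$

uniformly over such estimators. Set $\gamma=0$, let $h\downarrow0$ and $g\uparrow s$, and apply Lemma 1(d).

**Part (a), upper bound.** For $s=\infty$, use $\hat\mu=X$. Otherwise $k=d^{1-o(1)}$, so Theorem 2 applies. Choose $g>s$ and $\eta$ with $(1-\eta)g>s$. Since $kT^{-18}/d=e^{-(s+o(1))\ell}$, Lemma 4(b) gives, for large $d$,

$$A(G;d^{-1/2},kT^{-18}/d)\subseteq[-a\cosh g-T^{-5},\ a\cosh g+T^{-5}]. \tag{11}$$

Theorem 2(b) and Lemma 1(d) now give $\limsup r(\hat\mu^*,G)\le F_{a\cosh g}(G)$. Let $g\downarrow s$.

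**Part (b).** Suppose first that $k=o(\sqrt d)$. Fix $G$ and $B\ge1$, and choose $\varepsilon$ with $k/d\ll\varepsilon\ll d^{-1/2}$. For some $B_0$, we have $p_G(x)\ge\tfrac12\varphi(|x|+B_0)$. Hence $G'=(1-\varepsilon)G+\varepsilon\delta_t$ satisfies

$$H^2(G,G')\le\varepsilon^2\int\frac{\varphi(x-t)^2}{p_G(x)}\,dx=o(1/d)$$

uniformly for $|t|\le B$. Proposition 1 and Lemma 1(c) give

$$\liminf V_d(k,G)\ge F(G|_{[-B,B]},[-B,B])\ge G([-B/2,B/2])\big(1-18\sqrt{2/B}\big). \tag{12}$$

Letting $B\to\infty$ shows that $V_d(k,G)\to1$.

By Theorem 1 and monotonicity in $k$, $V_d(k,\delta_0)$ tends to zero if $k/\sqrt d\to\infty$. It also stays away from one along any subsequence on which $k/\sqrt d$ is bounded below by a positive constant.

It remains to bound $V_d(k,\delta_0)$ away from zero when $k=O(\sqrt d)$. Let $1\le k\le d/2$, and let $\hat\mu$ be $k$-safe. Draw the biases independently from $(1-\varepsilon)\delta_0+\varepsilon\delta_4$ with $\varepsilon=2k/d$, and draw an independent uniform index $i$.

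Given $\mu_i=4$, component $i$ is harmed with probability at most $1/2$. When it is not harmed, Markov's inequality gives $\hat\mu_i>2$ with probability at least $3/4$. Thus $P(\hat\mu_i>2\mid\mu_i=4)\ge3/8$.

The likelihood ratio of this conditional law of $(i,X)$, relative to its law at $\mu=0$, has second moment

$$e^{16}\{1+\varepsilon^2(e^{16}-1)\}^{d-1}\le\exp(16+4e^{16}k^2/d).$$

By Cauchy–Schwarz,

$$\bar R(0)\ge4P_{\mu=0}(\hat\mu_i>2)\ge\tfrac9{16}\exp(-16-4e^{16}k^2/d).$$

**Part (c).** Suppose $k=o(d)$. Partition $[-B,B]$ into finitely many intervals of positive length at most $h$. Each has positive $G$-mass. Proposition 1 with $G'=G$, followed by $h\downarrow0$, gives (12) again, so $V_d(k,G)\to1$.

Conversely, apply the Bayes rule to $k$ fixed components and leave the others unchanged. This estimator is $k$-safe. The Bayes risk of a proper prior is less than one, so the gain is a fixed positive multiple of $k/d$.

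**Part (d).** Let $[-B,B]$ contain the support of $G$, with $B\ge1$.

For the lower bound, take a $k$-safe estimator and clip it to $[-B,B]$. Draw $i$ uniformly and draw the other biases $\mu_{-i}$ from $G^{\otimes(d-1)}$. Given these, average the $i$th estimate over $X_{-i}$. This produces a random scalar rule $f$ with

$$E\,G(\rho_f>1)\le k/d,\qquad E\int\rho_f\,dG\le r(\hat\mu,G).$$

The mean of a bounded random vector in $\mathbb R^2$ lies in the convex hull of its range. Hence a finite family of rules satisfies the same two inequalities. Adding the identity rule to the family with a weight tending to zero makes the first quantity strictly less than $\alpha$. This proves the lower bound.

For the upper bound, take a nearly optimal family. Clip each rule, then take its convex combination with the rule $f_0$ of Lemma 1(b), giving $f_0$ a small positive weight. At arbitrarily small cost, this ensures $\sum_j\lambda_jG(\rho_{f_j}\ge1)<\alpha$. Divide the components into blocks with proportions $\lambda_j$, and treat the blocks separately. It then suffices, for one bounded rule $f$ and any $\eta\in(0,1)$, to construct a $\{G(\rho_f\ge1)+\eta\}d$-safe estimator with risk at most $\int\rho_f\,dG+o(1)$.

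Run the construction of Section 3.2 with $\lfloor\eta d\rfloor$ in place of $k$ and with different rules $f_Q$. Take $f_Q=f$ if $H(Q,G)\le\zeta_*$, and the identity clipped to $[-T,T]$ otherwise. Lemma 2 and (8) give the required risk.

In Step 2 of the proof of Theorem 2, only the choice of $U$ in the case $M\le T$ changes. If $H(G_\mu,G)>2\zeta_*$, then (7) holds with $U$ empty. Otherwise it holds with $U=\{i:\rho_f(\mu_i)\ge1\}$. Convergence in $H$ implies weak convergence of the mixing distributions, by characteristic functions, and $\{\rho_f\ge1\}$ is closed. Thus $|U|/d\le G(\rho_f\ge1)+o(1)$ uniformly in $\mu$. Step 3 shows that at most $|U|+\eta d/2$ components are harmed. ∎

#### Proof of Corollary 1

(a) Let $G$ be uniform on $[-a,a]$. Choose $g>0$ with $F_{a\cosh g}(G)>1-\eta/2$, and put $s=g+1$ and $k=de^{-s\ell}$. Choose positive $\gamma,h$ with $16B^4(\gamma+h)<\eta/4$. If the conclusion failed, (10) would give $r(\hat\mu,G)>1-\eta$ for large $d$, a contradiction.

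(b) The inclusion (11) holds uniformly over all distributions on $[-a,a]$, and hence for every $G_\mu$ in question. Apply Theorem 2(c) and the last bound of Lemma 1(d), then let $g\downarrow s$. ∎

### A.3 Proofs of Lemmas 2–4

#### Proof of Lemma 2

We first construct $\mathcal N$. For $G\in\mathcal P$ and $|x|\le2T$,

$$p_G(x)/\varphi(x)=\int e^{xt-t^2/2}\,dG(t)\ge e^{-3T^2}.$$

Put $m=20T^2$. Replacing $e^{xt}$ by its first $m$ Taylor terms incurs an error of at most $e^{2T^2}(2eT^2/m)^m\le e^{-18T^2}$. By Carathéodory's theorem, some distribution in $\mathcal P$ with at most $m+1$ atoms matches the $G$-integrals of $t^je^{-t^2/2}$ for $0\le j<m$.

Round its locations and weights to multiples of $1/N$, where $N=\lceil e^{10T^2}\rceil$, keeping the total mass equal to one. This changes the displayed ratio by at most $CT^2e^{-8T^2}$. Let $\mathcal N$ consist of all distributions in $\mathcal P$ with at most $m+1$ atoms whose locations and weights lie on this grid. Then $\log|\mathcal N|\le CT^4$, and for each $G\in\mathcal P$ some $Q^\circ\in\mathcal N$ satisfies

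$$p_{Q^\circ}\ge(1-1/d)\,p_G\quad\text{on }[-2T,2T].$$

Now let $J$ be one half of the split, of size $n\ge d/3$. For $Q\in\mathcal N$, put $L_Q=\prod_{j\in J}\sqrt{p_Q(X_j)/p_G(X_j)}$. Then

$$EL_Q\le\Big(\int\sqrt{p_Qp_G}\Big)^n=\{1-H^2(Q,G)/2\}^n.$$

For independent biases this is an equality. For fixed $\mu$ it is Maclaurin's inequality: the average product over $n$-element subsets of nonnegative numbers is at most the $n$th power of their mean.

If all $|X_j|\le2T$, comparison with $Q^\circ$ shows that the maximizer has $L_Q\ge(1-1/d)^{n/2}\ge1/2$. Markov's inequality and a union bound over $\mathcal N$ and both halves bound the probability in the lemma by

$$4\exp(CT^4-T^5/6)+2de^{-T^2/2}\le e^{-T^2/4}.\qquad∎$$

#### Proof of Lemma 3

We have $\int t\varphi(x-t)\,dG(t)=xp_G(x)+p_G'(x)$ and $\int t^2dG=\int(x^2-1)p_G$. Therefore

$$\int\rho_f\,dG=\int[\{f(x)-x\}^2-1]\,p_G(x)\,dx-2\int f(x)p_G'(x)\,dx.$$

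Write $H=H(Q,G)$ and $v=p_Q-p_G$. By Cauchy–Schwarz, replacing $G$ by $Q$ changes the first integral by at most $CT^2H$. For the second, $\|v\|_1\le2H$ and $\|v''\|_1\le4$. Taylor's formula gives $\|v'\|_1\le2\|v\|_1/h+h\|v''\|_1/2$ for all $h>0$, so $\|v'\|_1\le6\sqrt H$. Since $H\le\sqrt2$, the lemma follows. ∎

#### Proof of Lemma 4

Constants in this proof may depend on $a,c,g,\eta$.

(a) Put $m=\lceil(1+\eta/2)\ell\rceil$. With $P_j$ the Legendre polynomials, define

$$q(x)=\frac1a\sum_{j=0}^m\big(j+\tfrac12\big)P_j(t/a)P_j(x/a),\qquad|x|\le a.$$

By orthogonality, $\int_{-a}^ax^jq(x)\,dx=t^j$ for $0\le j\le m$. The standard bounds $|P_j|\le1$ on $[-1,1]$ and $|P_j|\le e^{jg}$ on $[-\cosh g,\cosh g]$ give $|q|\le(m+1)^2e^{mg}/(2a)$.

Take $\varepsilon=2ac(m+1)^{-2}e^{-mg}$ and

$$G'=G+\varepsilon\{\delta_t-q(x)1_{[-a,a]}(x)\,dx\}.$$

This is a probability distribution with the same first $m$ moments as $G$. Its mass at $t$ is $\varepsilon$, which exceeds $e^{-(1+\eta)g\ell}$ for large $d$.

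Translate both distributions so that $G$ has mean zero. This leaves $H$ unchanged, and both supports now lie in $[-K,K]$ with $K=2a\cosh g$. Jensen's inequality gives $p_G\ge e^{-K^2/2}\varphi$. Let $\Delta_j$ be the difference of the $j$th moments, so that $\Delta_j=0$ for $j\le m$ and $|\Delta_j|\le2K^j$. The Hermite expansion $p_{G'}-p_G=\varphi\sum_{j>m}\Delta_j\mathrm{He}_j/j!$ yields

$$H^2(G,G')\le\int\frac{(p_{G'}-p_G)^2}{p_G}\le4e^{K^2/2}\sum_{j>m}\frac{K^{2j}}{j!}=d^{-1-\eta/2+o(1)}.$$

(b) Choose an even $m=(1-\eta/2)\ell+O(1)$. Let $\pi(t)=1+\mathrm{Ch}_m(t/a)$, where $\mathrm{Ch}_m$ is the Chebyshev polynomial of the first kind. Then $\pi\ge0$ on $\mathbb R$, $\pi\le2$ on $[-a,a]$, and $\pi(t)\ge e^{mg}/2$ for $|t|\ge a\cosh g$.

Put $\tilde\pi(x)=E\pi(x+\mathrm iZ_1)$, a real polynomial. Since $E(Z_2+\mathrm iZ_1)^j=0$ for $j\ge1$, we have $\int\tilde\pi\,p_Q=\int\pi\,dQ$ for every $Q\in\mathcal P$. The Chebyshev recurrence gives $|\mathrm{Ch}_m(z)|\le(1+2|z|)^m$ for complex $z$. Minkowski's inequality then gives $|\tilde\pi(x)|\le\{C(|x|+\sqrt m)\}^m$. Consequently,

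$$\sup_{|x|\le2T}|\tilde\pi(x)|\le(CT)^m=d^{1-\eta/2+o(1)},\qquad\int\tilde\pi^2p_G\le(Cm)^m=d^{1-\eta/2+o(1)}.$$

By Cauchy–Schwarz and the Gaussian tail bound,

$$\int_{|x|>2T}|\tilde\pi|\,(p_G+p_{G'})\le(CT)^me^{-T^2/4}=o(1).$$

Now write

$$p_{G'}-p_G=(\sqrt{p_{G'}}-\sqrt{p_G})^2+2\sqrt{p_G}\,(\sqrt{p_{G'}}-\sqrt{p_G}).$$

Integrating against $\tilde\pi$ and using $H^2(G,G')\le1/d$, we obtain

$$\int\pi\,d(G'-G)\le\frac1d\sup_{|x|\le2T}|\tilde\pi|+\frac2{\sqrt d}\Big(\int\tilde\pi^2p_G\Big)^{1/2}+o(1)=o(1).$$

Thus $\int\pi\,dG'\le3$ for large $d$. Markov's inequality gives

$$G'\{|t|\ge a\cosh g\}\le6e^{-mg}\le e^{-(1-\eta)g\ell}.\qquad∎$$
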